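# Classification with unknown label noise when the classes are mixtures: exact exponents without mutual irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification with unknown class-conditional label noise when each class is a nonparametric location mixture with compactly supported mixing measure. Gaussian mixtures motivated the existing theory on non-compact feature spaces, but they fall outside it, because their regression function approaches zero and one too slowly, if at all.

We determine the minimax excess risk up to a power $1+o(1)$. For Gaussian mixtures it is $n^{-(2V+o(1))/\log\log n}$, where $V$ is given by Siciak's extremal functions of the mixing supports. With known noise probabilities the rate is polynomial. For heavy-tailed kernels whose Fourier transform decays like $e^{-|\xi|^\beta}$ there is a phase transition. Unknown noise leaves the exponent unchanged if $\beta<1$, replaces it by a harmonic measure if $\beta=1$, and rules out every polynomial rate if $\beta>1$. One algorithm attains all these rates without knowing the supports or the Gaussian covariance.

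## 1 Introduction

This paper concerns the statistical cost of not knowing the label noise probabilities when the class-conditional distributions are mixtures, and in particular mixtures of Gaussians.

Under class-conditional label noise, each training label is flipped with a probability that depends on its class. Known flip probabilities can be corrected for by moving the decision threshold (Natarajan et al., 2013). Unknown ones must be identified from the corrupted data. The standard device is *mutual irreducibility* (Scott et al., 2013), which says that the regression function $\eta$ has infimum zero and supremum one (Menon et al., 2015). Reeve and Kabán (2019) found the minimax rates when $\eta$ approaches these values at a polynomial speed relative to the marginal density. They showed for the first time that unknown noise can change the rate.

Their motivating example was a pair of Gaussian mixtures. As we show in Section 2, this example violates their range assumption for every value of its exponent. If one class surrounds the other, or the kernel is heavy-tailed, even mutual irreducibility fails. So the existing theory does not say how hard the example is, or whether the noise can be identified in it. We answer both questions. Our contributions are as follows.

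- We find the minimax excess risk for location mixtures in any fixed dimension, with the exact exponent (Theorems 1 and 7). The mixing supports are compact sets which may overlap or surround one another. Identification requires only that neither contains the other. The rates are in the table below.
- We give a single algorithm attaining these rates. It needs no knowledge of the supports or of the distributional constants. In the Gaussian case it does not need the covariance.
- We show that the slow rates occur for individual distributions (Corollary 2), and we find the exact exponent for estimating a multiclass noise matrix (Theorem 8).

| Kernel | Noise probabilities known | Noise probabilities unknown |
|---|---|---|
| $\beta$-stable, $\beta<1$ | $n^{-1+o(1)}$ | $n^{-1+o(1)}$ |
| Cauchy, Student | $n^{-1+o(1)}$ | $n^{-W+o(1)}$ |
| $\beta$-stable, $1<\beta<2$ | $n^{-1+o(1)}$ | $n^{-(\frac{\beta}{\beta-1}V+o(1))/\log\log n}$ |
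| Gaussian | at most $n^{-1/2+o(1)}$ | $n^{-(2V+o(1))/\log\log n}$ |

If the supports have non-empty interior, then $0<V<\infty$ and $0<W<1$. For two balls of radius $R$ whose centres are a distance $L$ apart, $V=\operatorname{arccosh}(1+L/R)$.

Section 2 describes the setting, Section 3 gives the lower bound, and Section 4 gives the algorithm and its guarantee. The longer proofs are in the appendices.

## 2 The statistical setting

Let $(X,Y,\tilde Y)\in\mathbb R^d\times\{0,1\}^2$ have distribution $P$. Write $\mu$ for the law of $X$, $p_y=P(Y=y)$ and $\eta(x)=P(Y=1\mid X=x)$. The learner observes $n$ independent copies of $(X,\tilde Y)$. The excess risk $\mathcal E(\phi)$ of a decision rule $\phi$ is $P(\phi(X)\ne Y)$ minus the Bayes risk.

We write $\|g\|_A=\sup_A|g|$, $B_t(z)$ for an open ball, and $\mathcal Fm(\xi)=\int e^{i\xi\cdot x}\,dm(x)$. One large constant $K$ serves in all the assumptions.

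**Assumption 1 (Class-conditional label noise).** We have $P(\tilde Y\ne y\mid X,Y=y)=\pi_y$, where $\pi_0+\pi_1\le1-1/K$. Also $\min_yp_y\ge1/K$.

**Assumption 2 (Mixture assumption).** Given $Y=y$, the feature $X$ has density $\varphi*G_y$, where $G_y$ is a probability measure with compact support $A_y$. Neither of $A_0,A_1$ contains the other. The kernel $\varphi$ is a probability density of one of two types.

- *Gaussian:* $\varphi=\mathcal N(0,\Sigma)$ with $\Sigma$ non-singular. We set $\beta=2$ and $a=0$.
- *Heavy-tailed of order $\beta>0$:* $\varphi(x)\asymp(1+|x|)^{-b}$ for some $b>d$. The transform $\mathcal F\varphi$ is smooth away from the origin, and all its derivatives decay faster than any power at infinity. For some $a\ge0$,
$$(1+|\xi|)^{-a}\lesssim|\mathcal F\varphi(\xi)|\,e^{|\xi|^\beta}\lesssim(1+|\xi|)^a.$$

The second type includes the isotropic stable laws $\mathcal F\varphi=e^{-|\xi|^\beta}$ with $\beta<2$, for which $b=d+\beta$ (Blumenthal and Getoor, 1960). It also includes the Student kernels $\varphi\propto(1+|x|^2)^{-b/2}$, for which $\beta=1$. Other scales are handled by rescaling the features.

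**Assumption 3 (Minimal mass assumption).** $G_y(B_t(z))\ge t^K/K$ for all $z\in A_y$ and $t\in(0,1)$.

**Assumption 4 (Margin assumption).** $\mu(0<|\eta-1/2|<t)\le Kt$ for all $t>0$.

Assumption 3 allows discrete, continuous and singular mixing measures. Assumption 4 is generic: for any $G_0,G_1$, it holds with some $K$ for almost every $p_1$ (Lemma 11).

**Definition 2.1 (Measure class).** For fixed $\varphi,A_0,A_1,K$, let $\mathcal P$ be the set of distributions satisfying Assumptions 1–4.

These distributions lie outside the theory of Reeve and Kabán (2019). Their range assumption requires that $1-\eta\lesssim\varepsilon^\tau$ at some point where the local density exceeds $\varepsilon$, for a fixed $\tau>0$ and all small $\varepsilon$. For a Gaussian kernel, the log-odds of $\eta$ have bounded gradient, so
$$1-\eta(x)\ge c\,e^{-C|x|}.\tag{1}$$
The local density is at most $Ce^{-c|x|^2}$. Hence $1-\eta\ge\exp(-C\sqrt{\log(1/\varepsilon)})$ at all such points, and no $\tau$ works. For a heavy-tailed kernel, $\varphi*G_0\asymp\varphi*G_1$, so $\eta$ is bounded away from zero and one.

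The rates depend instead on how large an analytic function can be on one support while it is small on the other. Let $\Omega=\{z\in\mathbb C^d:|\operatorname{Im}z|<1\}$.

**Definition 2.2 (Exponents).** For compact $A,A'\subset\mathbb R^d$, let
$$V(A,A')=\sup\Big\{\tfrac1k\log\|q\|_{A'}:\ k\ge1,\ q\text{ a real polynomial of degree}\le k,\ \|q\|_A\le1\Big\},$$
$$W(A,A')=\sup\Big\{\tfrac{\log\|F\|_{A'}}{\log M}:\ M>1,\ F\text{ holomorphic on }\Omega,\ \|F\|_\Omega\le M,\ \|F\|_A\le1\Big\}.$$
Put $V=\min\{V(A_0,A_1),V(A_1,A_0)\}$, and define $W$ in the same way.

Thus $V(A,A')$ is the supremum over $A'$ of Siciak's logarithmic extremal function of $A$ (Klimek, 1991). When $d=1$ this function is the Green function of $\mathbb C\setminus A$ with pole at infinity. When $d=1$ and $A$ is a finite union of intervals, $W(A,A')$ is a harmonic measure. It is the largest probability that planar Brownian motion started in $A'$ leaves the strip $\Omega$ before hitting $A$ (for background see Ransford, 1995). The proofs use only Definition 2.2.

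If $A'\not\subset A$, Weierstrass's theorem gives a polynomial $q$ with $\|q\|_A<1<\|q\|_{A'}$. Using $q$, and $q(z)e^{-\varepsilon z\cdot z}$ for small $\varepsilon$, we see that $V>0$ and $W>0$. If $A$ contains a ball, restrict to complex lines through its centre. The extremal property of Chebyshev polynomials then gives $V(A,A')<\infty$, and the two-constants theorem gives $W(A,A')<1$. Chebyshev polynomials also give the formula for two balls in Section 1.

When $\beta>1$ we assume that $V<\infty$. Define
$$\epsilon_n=\begin{cases}n^{-1/2}&\beta<1,\\ n^{-W/2}&\beta=1,\\ e^{-VD_n}&\beta>1,\end{cases}\qquad\text{where}\quad D_n=\frac{\beta}{2(\beta-1)}\cdot\frac{\log n}{\log\log n}.\tag{2}$$
Constants $c,C>0$ may change from line to line. They, and the meaning of "large $n$", depend only on quantities held fixed as $n$ grows. They are uniform over $\mathcal P$.

## 3 Minimax rates for mixtures with unknown label noise

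Our first main result is the lower bound.

**Theorem 1.** *There is $K_0=K_0(\varphi,A_0,A_1)$ such that for all $K\ge K_0$, all $\theta>0$ and all large $n$,*
$$\inf_{\hat\phi}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\phi)\ge\epsilon_n^{2+\theta},\qquad\inf_{\hat\pi}\sup_{P\in\mathcal P}\mathbb E\max_y|\hat\pi_y-\pi_y|\ge\epsilon_n^{1+\theta}.$$
*The learner may know $\varphi$, $A_0$, $A_1$ and $K$. If it also knows $\pi_0$ and $\pi_1$, the minimax excess risk is at least $c/n$.*

Theorem 7 below matches these bounds in $\epsilon_n$. The minimax excess risk is therefore $\epsilon_n^{2+o(1)}$.

The proof constructs a signed measure on $A_0$, of total variation at most one, which after convolution with $\varphi$ is indistinguishable from $\epsilon G_1$. A fraction of order $\epsilon$ of class one can then be reassigned to class zero, and a change in $\pi_1$ hides the reassignment. By duality, the largest possible $\epsilon$ is governed by the extremal problems of Definition 2.2. If $A_1\subset A_0$, the same can be done exactly with a fixed $\epsilon$. So the condition on the supports in Assumption 2 cannot be dropped.

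The construction works near every distribution with a decision boundary. This gives a lower bound in which the distribution does not change with $n$.

**Corollary 2.** *Suppose that $\beta>1$, or that $\beta=1$ and $W<1$. For every sequence of classifiers $\hat\phi_n$ and every $\theta>0$, there is one distribution satisfying Assumptions 1 and 2, for some $K$, under which $\mathbb E\,\mathcal E(\hat\phi_n)>\epsilon_n^{2+\theta}$ for infinitely many $n$.*

Both results are proved in Appendix A.

## 4 An adaptive algorithm with a matching upper bound

### 4.1 Constructing the algorithm

Let $\nu_y=P(X\in\cdot\,,\tilde Y=y)$, let $\hat\nu_y$ be its empirical version, and let $\hat\mu=\hat\nu_0+\hat\nu_1$. Let $w(\xi)\propto(1+|\xi|^2)^{-(d+1)/2}$ be the Cauchy probability density. For a finite signed measure $m$, put
$$\|m\|^2=\int|\mathcal Fm|^2\,w\,d\xi=\iint e^{-|x-x'|}\,dm(x)\,dm(x').$$
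This is a Hilbert norm in which point masses have norm one, so $\mathbb E\|\hat\nu_y-\nu_y\|\le n^{-1/2}$. By McDiarmid's inequality, the event
$$\max_y\|\hat\nu_y-\nu_y\|\le r:=\frac{1+\sqrt{2\log(2n)}}{\sqrt n}\tag{3}$$
has probability at least $1-1/n$. All the remaining analysis is deterministic on this event.

The algorithm follows the plug-in template of Menon et al. (2015) and Reeve and Kabán (2019), with a different estimator of the noise probabilities.

> **Algorithm 1.**
> 1. If the kernel is Gaussian, compute $\hat S$ and $\tau_n$ as in Section 4.3, and use $\mathcal N(0,\hat S-\tau_nI)$ as $\varphi$ in the steps below.
> 2. For $y\in\{0,1\}$, set
> $$\hat\pi_y=\sup\Big\{t\in[0,1]:\ \inf_{H\ge0}\|\hat\nu_{1-y}-t\hat\mu-\varphi*H\|\le r\Big\},$$
> where $H$ ranges over finite positive measures on $\mathbb R^d$.
> 3. Choose sub-probability measures $\hat H_y$ with $\|\hat\nu_y-\varphi*\hat H_y\|\le2r$. If the kernel is heavy-tailed, require them to be carried by $B_{\log n}(0)$.
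> 4. Put $\hat t=(1+\hat\pi_0-\hat\pi_1)/2$ and $\hat\phi=\mathbb 1\{(1-\hat t)\,\varphi*\hat H_1\ge\hat t\,\varphi*\hat H_0\}$.

Choices are made measurably, from countable dense families. If a step is infeasible, the output is arbitrary.

### 4.2 Estimating the noise probabilities

Step 2 subtracts as much of $\hat\mu$ as it can while leaving a plausible mixture. To analyse it, for $u(z)=\int\alpha(\xi)e^{i\xi\cdot z}d\xi$ define
$$\|u\|_*^2=\int\frac{|\alpha|^2}{|\mathcal F\varphi|^2\,w}\,d\xi.$$
By the Cauchy–Schwarz inequality,
$$\Big|\int u\,dm\Big|\le\|u\|_*\,\|\varphi*m\|.\tag{4}$$

**Proposition 3.** *Suppose that Assumption 1 holds and that the classes have densities $\varphi*G_y$, for arbitrary probability measures $G_y$. On the event (3),*
$$0\le\hat\pi_y-\pi_y\le\inf_{u\ge0}\frac{\int u\,dG_{1-y}+2r\|u\|_*}{p_y\int u\,dG_y}.$$

*Proof.* Take $y=1$. We have $\nu_0-t\mu=\varphi*m_t$, where
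$$m_t=(1-\pi_0-t)p_0G_0-(t-\pi_1)p_1G_1.$$
The empirical version $(1-t)\hat\nu_0-t\hat\nu_1$ is within $r$ of $\varphi*m_t$ for all $t\in[0,1]$. Since $m_{\pi_1}\ge0$, the value $t=\pi_1$ is feasible, and so $\hat\pi_1\ge\pi_1$.

If $t$ is feasible, then $\inf_{H\ge0}\|\varphi*(m_t-H)\|\le2r$. For $u\ge0$ we have $\int u\,dH\ge0$, so (4) gives $\int u\,dm_t\ge-2r\|u\|_*$. Therefore $(t-\pi_1)p_1\int u\,dG_1\le\int u\,dG_0+2r\|u\|_*$. ∎

The algorithm thus competes with the best non-negative test function on the space of mixture locations. The next lemma, proved in Appendix B, supplies good test functions.

**Lemma 4.** *Let $A'\not\subset A$ be compact sets, with $V(A,A')\ge V$ if $\beta>1$ and $W(A,A')\ge W$ if $\beta=1$. For each $\theta\in(0,1)$ there are functions $u=u_n\ge0$ with the following property. For each fixed trigonometric polynomial $v$ and all large $n$,*
$$0<\int u\,dG+r\|u\|_*+r\|vu\|_*\le\epsilon_n^{1-\theta}\int u\,dG'$$
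*whenever $G$ is a probability measure on $A$, and $G'$ has support $A'$ and satisfies Assumption 3.*

*For a Gaussian kernel, let $\tau_n=o(1/\log n)$ and $0\preceq E\preceq2\tau_nI$. The bound remains true, uniformly in $E$, if $G$ and $G'$ are convolved with $\mathcal N(0,E)$ and $\Sigma$ is replaced by $\Sigma-E$.*

The lemma explains the transition at $\beta=1$. For $\beta<1$, a function with $\|u\|_*<\infty$ can vanish on $A$ and be positive elsewhere. For $\beta\ge1$ such functions are analytic, and smallness on $A$ propagates to $A'$.

Estimating the supremum of the corrupted regression function cannot achieve these rates. Take a Gaussian kernel, and an estimator which, for every Lipschitz regression function, stays below the supremum with probability $3/4$. The lower confidence bound of Reeve and Kabán (2019) is of this kind. With probability $1-o(1)$ all the features lie in $B_{C\sqrt{\log n}}(0)$. By (1), truncating $\eta$ at $1-e^{-C'\sqrt{\log n}}$ changes nothing on this ball. So the estimator misses $1-\pi_1$ by at least $ce^{-C'\sqrt{\log n}}$ with probability $3/4-o(1)$. This is far larger than $\epsilon_n$.

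### 4.3 Estimating the covariance

For a probability measure $G$, let
$$L_G(\zeta)=\int e^{\zeta\cdot z}dG(z),\qquad J_G(\zeta)=\log L_G(2\zeta)-2\log L_G(\zeta).$$
By Jensen's inequality, $J_G\ge0$. A Gaussian factor makes $J_G$ grow quadratically, whereas Assumption 3 allows only logarithmic growth. Put
$$R=(\log n)^{1/10},\qquad T=(\log n)^{2/3},\qquad\tau_n=(R+1)/T^2=o(1/\log n).$$
Let $\mathcal S_n$ consist of the pairs $(S,G)$ such that $0\preceq S\preceq RI$, $G$ is a probability measure on $B_R(0)$, and $J_G(\zeta)\le R$ for $|\zeta|\le T$. Choose $(\hat S,\hat G)\in\mathcal S_n$ with $\|\hat\mu-\mathcal N(0,\hat S)*\hat G\|\le3r$.

**Proposition 5.** *For a Gaussian kernel, large $n$ and $P\in\mathcal P$, on the event (3) such a pair exists, and every such pair satisfies $\|\hat S-\Sigma\|_{\rm op}\le\tau_n$.*

The proof is in Appendix C. The proposition shows that $E=\Sigma-\hat S+\tau_nI$ satisfies $0\preceq E\preceq2\tau_nI$. The classes are therefore exactly mixtures of the kernel used by the algorithm, with mixing measures $G_y*\mathcal N(0,E)$.

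### 4.4 A high-probability upper bound

Step 3 fits the data in a weak norm. The next lemma, also proved in Appendix C, converts this into pointwise accuracy. Put
$$N(m)=\big\|(1+|\xi|)^{-a}\,\mathcal F(\varphi*m)\big\|_{L^2(w)}\le\|\varphi*m\|.$$

**Lemma 6.** *Let $m$ be a signed measure with total variation at most $2$ and $N(m)\le\delta\le1/2$, and let $\theta\in(0,1)$.*

1. *We have $\|\varphi*m\|_\infty\le C\delta^{1-\theta}$. For Gaussian kernels, $C$ is uniform over covariances between $\Sigma/2$ and $\Sigma$.*
2. *If $\varphi$ is heavy-tailed and $m$ is carried by $B_L(0)$ with $L\ge1$, then $|\varphi*m|\le CL^{b+d+1}\delta^{1-\theta}\varphi$ everywhere.*

**Theorem 7.** *Fix $K$ and $\theta\in(0,1)$. For all large $n$ and all $P\in\mathcal P$, with probability at least $1-1/n$, Algorithm 1 satisfies*
$$\max_y|\hat\pi_y-\pi_y|\le\epsilon_n^{1-\theta}\qquad\text{and}\qquad\mathcal E(\hat\phi)\le\epsilon_n^{2-\theta}.$$
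*If the true $\pi_y$ are used in Step 4, then $\mathcal E(\hat\phi)\le n^{-1+\theta}$ for heavy-tailed kernels and $\mathcal E(\hat\phi)\le n^{-1/2+\theta}$ for Gaussian kernels.*

The proof is in Appendix B. Since $\epsilon_n^2\ge1/n$, the same rates hold in expectation. The algorithm does not use $A_0$, $A_1$, $K$ or $\Sigma$. If $V=\infty$, as happens for finite mixtures, the theorem holds with any finite number in place of $V$.

### 4.5 More than two classes

Suppose there are $L$ classes, the kernel is known, and the mixing measures have pairwise disjoint compact supports $A_1,\dots,A_L$ and satisfy Assumption 3. Let $p_k\ge1/K$. Let $\Pi_{ik}=P(\tilde Y=i\mid X,Y=k)$ be a constant matrix with $\Pi_{kk}\ge1/2+1/K$. Define $\epsilon_n$ by (2), taking $V$ and $W$ to be the minima over ordered pairs of distinct supports.

**Theorem 8.** *For all sufficiently large $K$, the minimax value of $\mathbb E\max_{i,k}|\hat\Pi_{ik}-\Pi_{ik}|$ over this class is $\epsilon_n^{1+o(1)}$.*

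The proof is in Appendix D. The estimator used there, unlike Algorithm 1, knows the supports.

## 5 Related work

**Classification with label noise.** Some identifying assumption is unavoidable (Bakshi and Maity, 2023). Under mutual irreducibility, Scott et al. (2013) proved consistency. Scott (2015) and Blanchard et al. (2016) obtained root-$n$ rates from sets on which $\eta$ equals zero or one. Ramaswamy et al. (2016), Garg et al. (2021) and de Juan et al. (2026) give guarantees in terms of nearly pure regions or test functions on the feature space. Li et al. (2021) weaken the anchor condition for several classes, and Zhu et al. (2023) replace irreducibility by side information on the posterior. In our model there need not be any feature vector at which the label is nearly certain. The rates of Reeve and Kabán (2019) are polynomial throughout their classes. Our results show that in their motivating example unknown noise rules out polynomial rates.

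**Nonparametric mixtures.** The closest earlier work is that of Tai and Aragam (2023); see also Aragam and Yang (2023). They consider unlabelled data on the line, drawn from two unit-variance Gaussian mixtures over disjoint intervals. They prove that estimating the two components to accuracy $\varepsilon$ needs $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples, with an upper bound for well-separated intervals. The scale $n^{-c/\log\log n}$ is theirs, as is the idea of imitating one component by a signed mixture located on the other. Their bounds leave the exponent undetermined and do not concern label noise or classification risk. We determine the exponent for the label noise problem in any dimension, for general supports and unknown covariance, and we locate the transition to polynomial rates. Deconvolution with unknown variance was studied by Matias (2002).

**Techniques.** Step 2 adapts the kernel distance method of Ramaswamy et al. (2016), replacing the cone of all measures by the cone of mixtures. Its one-sided error parallels Patra and Sen (2016), Reeve and Kabán (2019) and Brennan et al. (2020). Lower bounds by duality and moment matching go back to Donoho and Liu (1991) and Lepski et al. (1999), and the Gaussian $\chi^2$ calculation is that of Wu and Yang (2020). Squares of polynomials were used to locate extrema by Lasserre (2011). Potential-theoretic exponents are familiar from numerical analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020).

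## 6 Conclusion

For mixture classes, unknown label noise can be identified without mutual irreducibility, and its cost is set by an extremal problem for analytic functions on the mixing supports. The cost grows with the smoothness of the kernel, and for Gaussian mixtures no polynomial rate survives. The results are asymptotic in a fixed dimension, and we make no claim about computational cost. Growing dimension, class-dependent covariances and an adaptive multiclass estimator are not treated here.

## Appendix A. Proof of the lower bound

Exchanging the labels if necessary, assume that the relevant exponent is $V=V(A_0,A_1)$ or $W=W(A_0,A_1)$. Call the problem *singular* if $\beta>1$, or if $\beta=1$ and $W<1$. Otherwise $\epsilon_n=n^{-1/2}$.

### A.1 Imitating one class from the support of the other

**Lemma 9.** *Suppose the problem is singular. Let $\rho_1$ be a probability measure on $A_1$, and let $\theta>0$. For large $n$ there are $\epsilon\ge\epsilon_n^{1+\theta}$, tending to zero, and a signed measure $\sigma$ on $A_0$ with $|\sigma|(A_0)\le1$ and $\sigma(A_0)=\epsilon$, such that $h=\varphi*(\sigma-\epsilon\rho_1)$ satisfies*
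$$\|h\|_\infty=o(\epsilon),\qquad\int\frac{h^2}{\varphi*\rho_1}=o(1/n).$$

*Proof.* **Case $\beta>1$.** Put $D=\lfloor(1+\theta)D_n\rfloor$ and $\epsilon=e^{-VD}$. By the definition of $V$, every polynomial $q$ of degree at most $D$ satisfies $\epsilon|\int q\,d\rho_1|\le\|q\|_{A_0}$. The Hahn–Banach and Riesz theorems give $\sigma$ on $A_0$, with $|\sigma|(A_0)\le1$, such that $m=\sigma-\epsilon\rho_1$ annihilates all these polynomials. Taking $q=1$ gives $\sigma(A_0)=\epsilon$.

Taylor's theorem gives $|\mathcal Fm(\xi)|\le2(C|\xi|)^D/D!$. Hence
$$N(m)\le C\sup_\xi\frac{(C|\xi|)^De^{-c|\xi|^\beta}}{D!}\le C^DD^{-(1-1/\beta)D}=n^{-(1+\theta)/2+o(1)}.$$
Lemma 6 gives $\|h\|_\infty=o(n^{-1/2})=o(\epsilon)$. For a heavy-tailed kernel it also gives $|h|\le o(n^{-1/2})\varphi$. This suffices, because $\varphi*\rho_1\asymp\varphi$.

For a Gaussian kernel, let $z_0$ be the mean of $\rho_1$. Jensen's inequality gives $\varphi*\rho_1\ge c\,\varphi(\cdot-z_0)$. Moreover
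$$\int\frac{h(x)^2}{\varphi(x-z_0)}dx=\iint e^{(z-z_0)^\top\Sigma^{-1}(z'-z_0)}\,dm(z)\,dm(z')\le4\sum_{k>D}\frac{C^k}{k!}=n^{-(1+\theta)+o(1)},$$
since the terms of the exponential series up to degree $D$ integrate to zero.

**Case $\beta=1$.** Fix $\kappa\in(0,\theta/2)$ with $(1/2+\kappa)W<1/2$. Put $M=n^{1/2+\kappa}$ and $\epsilon_0=M^{-W}$. For complex $g\in L^2(w)$, define
$$F_g(z)=\int g(\xi)\,e^{i\xi\cdot z-|\xi|}\,w(\xi)\,d\xi.$$
This function is holomorphic on $\Omega$, with $\|F_g\|_\Omega\le\|g\|_{L^2(w)}$. By the definition of $W$ and homogeneity,
$$\epsilon_0\Big|\int F_g\,d\rho_1\Big|\le\max\big\{\|F_g\|_{A_0},\ \|g\|_{L^2(w)}/M\big\}.$$
Apply the Hahn–Banach theorem to the subspace $\{(F_g|_{A_0},g)\}$ of $C(A_0)\times L^2(w)$, with the norm on the right. We obtain a complex measure $\sigma$ with $|\sigma|(A_0)\le1$ such that $m=\sigma-\epsilon_0\rho_1$ satisfies $|\int F_g\,dm|\le\|g\|_{L^2(w)}/M$ for all $g$. Equivalently,
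$$\|e^{-|\xi|}\mathcal Fm\|_{L^2(w)}\le1/M.$$
This norm is invariant under conjugation of $m$, so we may replace $\sigma$ by its real part.

Now $N(m)\le C/M$, and Lemma 6 gives $|\varphi*m|\le o(n^{-1/2})\varphi$. Integrating, $m(\mathbb R^d)=o(n^{-1/2})=o(\epsilon_0)$. Set $\epsilon=\sigma(A_0)=\epsilon_0+m(\mathbb R^d)$. Then $\epsilon\sim\epsilon_n^{1+2\kappa}$, and $h=\varphi*m-m(\mathbb R^d)\,\varphi*\rho_1$ satisfies $|h|\le o(n^{-1/2})\varphi$. Both claims follow. ∎

### A.2 A pair of distributions

We describe a distribution by its parameters $(G_0,G_1,p,\pi_0,\pi_1)$, where $p=p_1$. Put $f_y=p_y\,\varphi*G_y$, $f=f_0+f_1$ and $g=f_1-f_0$. Then $\mathcal E(\phi)$ is the integral of $|g|$ over the set where $\phi\ne\mathbb 1\{g\ge0\}$. The densities of $\nu_1$ and $\nu_0$ are
$$\tilde f_1=\pi_0f+(1-\pi_0-\pi_1)f_1,\qquad\tilde f_0=f-\tilde f_1.\tag{5}$$

Fix a base point $(\rho_0,\rho_1,p^*,\pi_0,\pi_1)$ at which $g$ takes both signs. Here $\rho_y$ is a probability measure on $A_y$, $\pi_0,\pi_1>0$ and $\pi_0+\pi_1<1$. Take a small $s>0$, and take $\sigma,\epsilon,h$ from Lemma 9. Define probability measures
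$$G_0=(1-s)\rho_0+s\big(|\sigma|+(1-|\sigma|(A_0))\rho_0\big),\qquad G_0'=\frac{G_0+s\sigma}{1+s\epsilon}.$$
Both dominate $(1-2s)\rho_0$, and neither depends on $p$. For $|p-p^*|\le s$, put $p'=p-(1-p)s\epsilon$, and define $\pi_1'$ by
$$(1-\pi_0-\pi_1')\,p'=(1-\pi_0-\pi_1)\,p.$$
Then $\pi_1-\pi_1'\asymp\epsilon$. Let $P$ have parameters $(G_0,\rho_1,p,\pi_0,\pi_1)$, and let $P'$ have parameters $(G_0',\rho_1,p',\pi_0,\pi_1')$.

**Lemma 10.** *Suppose the problem is singular and $s$ is small enough, depending only on $\varphi$ and the base point. For large $n$ and all $|p-p^*|\le s$, the laws of the corrupted sample under $P$ and $P'$ are within total variation $1/2$, and every decision rule satisfies $\mathcal E_P(\phi)+\mathcal E_{P'}(\phi)\ge c\epsilon^2$.*

*Proof.* With $s'=(1-p)s$, the construction gives
$$f_0'=f_0+s'\epsilon\,\varphi*\rho_1+s'h,\qquad f_1'=f_1-s'\epsilon\,\varphi*\rho_1.$$
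The choice of $\pi_1'$ leaves the second term of $\tilde f_1$ in (5) unchanged. Hence $\tilde f_1'-\tilde f_1=\pi_0s'h$ and $\tilde f_0'-\tilde f_0=(1-\pi_0)s'h$. Also $\tilde f_y\ge\min(\pi_0,\pi_1)\,p\,\varphi*\rho_1$. By Lemma 9, the $\chi^2$ divergence for one observation is $o(1/n)$. This proves the first claim.

The function $g$ is Lipschitz with a constant depending only on $\varphi$, and it is uniformly within $Cs$ of its value at the base point. So for small $s$ there are two fixed balls of equal radius with $g\ge c$ on one and $g\le-c$ on the other. Let $U$ be their convex hull. Since $g'=g-2s'\epsilon\,\varphi*\rho_1-s'h$ and $\|h\|_\infty=o(\epsilon)$, we have $g'\le g-3c_1\epsilon$ on $U$ for some $c_1>0$.

Every segment joining corresponding points of the two balls meets $\{c_1\epsilon\le g\le2c_1\epsilon\}$ in length at least $c\epsilon$. By Fubini's theorem, this set meets $U$ in volume at least $c\epsilon$. On that intersection $g\ge c_1\epsilon$ and $g'\le-c_1\epsilon$. So at each of its points, $\phi$ incurs a loss of at least $c_1\epsilon$ under one of the two distributions. ∎

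**Lemma 11.** *For any $G_0,G_1$, the set of $p\in(0,1)$ for which Assumption 4 fails has Lebesgue measure at most $24/K$.*

*Proof.* Put $q_y=\varphi*G_y$ and $Q=q_0/(q_0+q_1)$. Then $\eta-1/2=(p-Q)(q_0+q_1)/(2f)$ and $f\le q_0+q_1$, so $|\eta-1/2|\ge|p-Q|/2$. Let $\lambda$ be the image of $(q_0+q_1)\,dx$ under $Q$, a measure of mass $2$. We obtain
$$\mu(|\eta-1/2|<t)\le\lambda\big((p-2t,p+2t)\big).$$
The assumption can therefore fail only where the Hardy–Littlewood maximal function of $\lambda$ exceeds $K/4$. The weak-type inequality bounds the measure of this set by $3\cdot2\cdot4/K$. ∎

**Proof of Theorem 1.** Let $\rho_y=\sum_{j\ge1}2^{-j}U_{y,j}$, where $U_{y,j}$ is uniform on a maximal $2^{-j}$-separated subset of $A_y$. Then $\rho_y$ has support $A_y$, and $\rho_y(B_t(z))\ge ct^{d+1}$ for $z\in A_y$ and $t<1$. Take $p^*=1/2$ and $\pi_0=\pi_1=1/4$. Since $\rho_0\ne\rho_1$ and $\mathcal F\varphi$ has no zeros, the probability densities $\varphi*\rho_0$ and $\varphi*\rho_1$ differ. So $g$ takes both signs at the base point. Fix $s<1/8$ as in Lemma 10.

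In the singular case, $P$ and $P'$ satisfy Assumptions 1–3 when $K$ is large. The map $p\mapsto p'$ is affine with slope at least one. By Lemma 11, if $48/K<2s$, then some $p$ with $|p-p^*|\le s$ makes both satisfy Assumption 4. Lemma 10 and Le Cam's two-point argument give lower bounds $c\epsilon^2$ for the excess risk and $c\epsilon$ for $\pi_1$. Since $\theta$ is arbitrary, these are the stated bounds.

For any kernel, we may instead compare $(\rho_0,\rho_1,p,\pi_0,\pi_1)$ with the distribution obtained by replacing $p$ with $p-\epsilon$, where $\epsilon=c/\sqrt n$. The $\chi^2$ divergence is $O(\epsilon^2)$, and $g'=g-\epsilon\,\varphi*(\rho_0+\rho_1)$. The same argument gives excess risk at least $c/n$, even with known noise probabilities. Replacing $\pi_1$ with $\pi_1-\epsilon$ gives the bound $c/\sqrt n$ for estimation. This covers the remaining cases. ∎

**Proof of Corollary 2.** Metrise the set of base points, using total variation for the measures. It is an open subset of a complete metric space. For fixed $n$, the expected excess risk is continuous on it.

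The distributions $P$ and $P'$ lie within $O(s)$ of the base point. So by Lemma 10, for every $n_0$, the open set on which $\mathbb E\,\mathcal E(\hat\phi_n)>\epsilon_n^{2+\theta}$ for some $n\ge n_0$ is dense. For each ball with rational centre and radius that meets $A_y$, the set on which $G_y$ charges that ball is also open and dense. By Baire's theorem, these countably many sets have a common point. ∎

## Appendix B. Proof of the upper bound

**Proof of Lemma 4.** In each case we find $z_1\in A'$ and $\varrho\in(0,1)$ such that $u$ is large on $B_\varrho(z_1)$. This ball has $G'$-mass at least $c$ by Assumption 3. It is enough to bound $\|vu\|_*$, since $v=1$ is allowed.

**Case $\beta<1$.** Take $z_1\in A'\setminus A$ and $\beta'\in(\beta,1)$. Following Ingham (1934), let $u$ be the density of $z_1+c\sum_{k\ge1}k^{-1/\beta'}U_k$, where the $U_k$ are independent and uniform on $[-1,1]^d$. For small $c$ it vanishes on $A$. It is symmetric about $z_1$ and log-concave, so it is bounded below near $z_1$. Its Fourier transform is bounded by
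$$\prod_k\min\{1,Ck^{1/\beta'}/|\xi|\}\le Ce^{-c|\xi|^{\beta'}}.$$
Hence $\|vu\|_*<\infty$, and the claim follows from $r=n^{-1/2+o(1)}$.

**Case $\beta=1$.** Put $\kappa=(1-\theta/2)W$. By the definition of $W$, after multiplying by a constant slightly less than one, there are $F$ and $M>1$ with
$$\|F\|_\Omega\le M,\qquad|F|\le1\text{ within distance }2\varrho\text{ of }A,\qquad|F|\ge M^\kappa\text{ on }B_{2\varrho}(z_1).$$
Let $j=\lfloor\log n/(4\log M)\rfloor$, so that $M^{2j}\asymp\sqrt n$. Put
$$u_0(z)=\big(F(z)\overline{F(\bar z)}\big)^je^{-z\cdot z},\qquad u=u_0*\mathcal N(0,j^{-2}I).$$
The function $u_0$ is non-negative on $\mathbb R^d$ and holomorphic on $\Omega$, where $|u_0(z)|\le M^{2j}e^{1-|\operatorname{Re}z|^2}$. Shifting the contour of integration gives $|\mathcal Fu_0(\xi)|\le CM^{2j}e^{-|\xi|}$. The convolution multiplies this by $e^{-|\xi|^2/(2j^2)}$, and multiplication by $v$ shifts frequencies by a bounded amount. Thus $\|vu\|_*\le CM^{2j}j^C$, and so $r\|vu\|_*\le(\log n)^C$.

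On $A$ we have $u\le1+CM^{2j}e^{-cj^2}\le2$. On $B_\varrho(z_1)$ we have $u\ge cM^{2j\kappa}\ge cn^{\kappa/2}$. The claim follows.

**Case $\beta>1$.** Put $\kappa=(1-\theta/3)V$. There are $k\ge1$ and a polynomial $q$ of degree at most $k$ with
$$|q|\le1\text{ within distance }3\varrho\text{ of }A,\qquad|q|\ge e^{k\kappa}\text{ on }B_{3\varrho}(z_1).$$
Choose $j$ so that $D=2jk\sim(1-\theta/3)D_n$. Put $\lambda=D^{1/\beta-1}$ and $z_\lambda=(\sin(\lambda z_i)/\lambda)_{i\le d}$. Since $\lambda\to0$, we have $z_\lambda\to z$ uniformly on bounded sets.

Fix a strictly positive Schwartz function $\psi$ whose Fourier transform is supported in $B_1(0)$. For instance, square a real band-limited Schwartz function and convolve with a Gaussian. Set
$$u(z)=\psi(z)\,q(z_\lambda)^{2j}.$$
For large $n$, we have $u\le C$ within distance $\varrho$ of $A$, and $u\ge ce^{\kappa D}$ on $B_{2\varrho}(z_1)$.

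The trigonometric polynomial $v(z)q(z_\lambda)^{2j}$ has frequencies of norm at most $\lambda D+C=D^{1/\beta}+C$. Its coefficients have absolute sum at most $C(C\lambda^{-k})^{2j}$. Within distance one of these frequencies, $1/(|\mathcal F\varphi|\sqrt w)\le C^D$. Therefore
$$\|vu\|_*\le C^DD^{(1-1/\beta)D}=n^{(1-\theta/3)/2+o(1)},$$
and $r\|vu\|_*\to0$. The claim follows because $Ce^{-\kappa D}\le\epsilon_n^{1-\theta}$ for large $n$.

Finally, let the kernel be Gaussian and $\zeta\sim\mathcal N(0,E)$. Replacing $\Sigma$ by $\Sigma-E$ only decreases $\|vu\|_*$. Since $|\zeta|\le\varrho$ with probability at least $1/2$, we have $\mathbb E\,u(z+\zeta)\ge ce^{\kappa D}$ for $z\in B_\varrho(z_1)$. Since $|z_\lambda|\le|z|$, we have $u(z)\le C^D(1+|z|)^D$ everywhere. For $z\in A$, the Cauchy–Schwarz inequality then gives
$$\mathbb E\,u(z+\zeta)\le C+C^D\big(\mathbb Ee^{2D|\zeta|}\big)^{1/2}P(|\zeta|>\varrho)^{1/2}\le C+C^De^{CD^2\tau_n-c/\tau_n}.$$
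This is bounded because $D\tau_n\to0$. ∎

**Proof of Theorem 7.** Work on the event (3). In the Gaussian case, Proposition 5 shows that the classes are mixtures of the working kernel, with mixing measures $G_y*\mathcal N(0,E)$. Proposition 3 and Lemma 4, the latter with arbitrarily small $\theta$, give
$$\Delta:=\max_y|\hat\pi_y-\pi_y|\le\epsilon_n^{1-o(1)}.$$

The true mixing measure $H_y$ of $\nu_y$ is feasible in Step 3, and $\|\varphi*(\hat H_y-H_y)\|\le3r$. Let $e(x)=\max_y|\varphi*\hat H_y(x)-\tilde f_y(x)|$, where $\tilde f_y$ is as in (5). Lemma 6 gives $\|e\|_\infty\le n^{-1/2+o(1)}$. For heavy-tailed kernels it gives $e\le n^{-1/2+o(1)}f$, since $f\asymp\varphi$.

Put $t=(1+\pi_0-\pi_1)/2$. By (5),
$$(1-t)\tilde f_1-t\tilde f_0=(1-\pi_0-\pi_1)(\eta-1/2)f.$$
The statistic used in Step 4 differs from the left side by at most $\Delta f+e$. So wherever $\hat\phi$ disagrees with the Bayes rule,
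$$|\eta-1/2|\,f\le K(\Delta f+e).$$
For heavy-tailed kernels, Assumption 4 now gives $\mathcal E(\hat\phi)\le C(\Delta+n^{-1/2+o(1)})^2$.

For Gaussian kernels, at each point of disagreement either $|\eta-1/2|\le2K\Delta$ or $|\eta-1/2|f\le\min\{2K\|e\|_\infty,f\}$. Points of the first kind contribute at most $C\Delta^2$ to the excess risk. Splitting the integral at $|x|=\log n$ shows that points of the second kind contribute at most $n^{-1/2+o(1)}$.

In both cases $\mathcal E(\hat\phi)\le\epsilon_n^{2-o(1)}$. Setting $\Delta=0$ gives the bounds for known noise probabilities. ∎

## Appendix C. Proofs of the covariance and regression bounds

**Proof of Proposition 5.** Let $G=p_0G_0+p_1G_1$ and $|\zeta|\le T$. Let $z^*$ maximise $\zeta\cdot z$ over $A_0\cup A_1$. Then
$$L_G(2\zeta)\le e^{2\zeta\cdot z^*},\qquad L_G(\zeta)\ge e^{\zeta\cdot z^*-1}G(B_{1/T}(z^*))\ge e^{\zeta\cdot z^*-1}T^{-K}/K^2.$$
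So $J_G(\zeta)\le C\log T\le R$ for large $n$, and the true pair lies in $\mathcal S_n$. It is feasible because $\|\hat\mu-\mu\|\le2r$.

It suffices to show that if two pairs $(S,G),(S',G')\in\mathcal S_n$ give mixtures $\mu,\mu'$ with $\|\mu-\mu'\|\le5r$, then $\lambda:=\|S-S'\|_{\rm op}\le\tau_n$. Suppose not. Exchanging the pairs if necessary, there is a unit vector $\mathbf e$ with $\mathbf e^\top(S-S')\mathbf e=\lambda$. Put $t_0=\sqrt{(R+1)/\lambda}$. Since $\tau_n<\lambda\le R$, we have $1\le t_0\le T$. Consider the entire function
$$F(t)=e^{\lambda t^2/2}L_G(t\mathbf e)-L_{G'}(t\mathbf e).$$

The function $\mathcal F(\mu-\mu')$ is $CR$-Lipschitz and has $L^2(B_2(0))$ norm at most $Cr$. It is therefore at most $n^{-c}$ in modulus on the closed unit ball. For real $x$,
$$F(ix)=e^{x^2\mathbf e^\top S'\mathbf e/2}\,\mathcal F(\mu-\mu')(x\mathbf e).$$
So, with a smaller $c$, we have $|F|\le n^{-c}$ on the segment $[-i,i]$. On the disc $|t|\le16t_0$ we have
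$$|F|\le M:=2e^{128(R+1)+16RT},\qquad\log M=O\big((\log n)^{23/30}\big).$$

Let $F_k$ be the Taylor polynomial of $F$ of degree $k=\lceil(\log n)^{9/10}\rceil$. Cauchy's estimates give $|F(t)-F_k(t)|\le M(|t|/(16t_0))^k$ for $|t|\le8t_0$. Bernstein's inequality for polynomials states that $|F_k(t)|\le(2|t|+1)^k\|F_k\|_{[-i,i]}$. Hence, for $|t|\le2t_0$ and large $n$,
$$|F(t)|\le(5t_0)^k\big(n^{-c}+M(16t_0)^{-k}\big)+M8^{-k}\le2^{-k}.$$

For $t\in\{t_0,2t_0\}$ we have $L_{G'}(t\mathbf e)\ge e^{-2RT}$, and $2^{-k}e^{2RT}\to0$. So at these two points
$$\lambda t^2/2+\log L_G(t\mathbf e)=\log L_{G'}(t\mathbf e)+o(1).$$
Subtracting twice the identity at $t_0$ from the identity at $2t_0$ gives
$$R+1=\lambda t_0^2=J_{G'}(t_0\mathbf e)-J_G(t_0\mathbf e)+o(1)\le R+o(1),$$
which is a contradiction. ∎

**Proof of Lemma 6.** Split the integral of $|\mathcal F(\varphi*m)|$ at $|\xi|=\Lambda$. Use the Cauchy–Schwarz inequality inside and $|\mathcal Fm|\le2$ outside. With $\Lambda=(C\log(1/\delta))^{1/\beta}$ this gives
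$$\int|\mathcal F(\varphi*m)|\le C\delta\Lambda^C+Ce^{-c\Lambda^\beta}\le C\delta^{1-\theta/2}.\tag{6}$$
The first claim follows by Fourier inversion.

For the second, take a Schwartz function $\chi$ with $\mathcal F\chi=1$ on $B_1(0)$ and $\mathcal F\chi=0$ outside $B_2(0)$. Then $\varphi-\varphi*\chi$ is a Schwartz function, and
$$\varphi*m=\varphi*g_1+g_2,\qquad g_1=\chi*m,\quad g_2=(\varphi-\varphi*\chi)*m.$$
Since $|\mathcal F\varphi|$ is bounded below on $B_2(0)$, (6) gives $|g_i|\le C\delta^{1-\theta/2}$ for $i=1,2$. Since $m$ is carried by $B_L(0)$, we also have $|g_i(x)|\le C_kL^k(1+|x|)^{-k}$ for every $k$. Take $k=2(b+d+1)/\theta$, and form the geometric mean of the two bounds with weights $1-\theta/2$ and $\theta/2$. This gives
$$|g_i(x)|\le C\delta^{1-\theta}L^{b+d+1}(1+|x|)^{-b-d-1}.$$
Finally, $\varphi(x-x')\le C\varphi(x)(1+|x'|)^b$. So the convolution of $\varphi$ with $(1+|\cdot|)^{-b-d-1}$ is at most $C\varphi$. ∎

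## Appendix D. Proof of the multiclass bound

Write $H_k=p_kG_k$, so that $\nu_i=\varphi*\sum_k\Pi_{ik}H_k$. Replace $\log(2n)$ by $\log(Ln)$ in (3).

**Upper bound.** Choose any member $(\Pi',H')$ of the class with $\max_i\|\hat\nu_i-\nu_i'\|\le2r$, and output $\Pi'$. On the event (3) such a member exists. Diagonal dominance bounds the entries of $\Pi'^{-1}$ by $K/2$. So $Q=\Pi'^{-1}\Pi$ has bounded entries, its columns sum to one, and
$$m_j=H_j'-\sum_iQ_{ji}H_i\qquad\text{satisfies}\qquad\|\varphi*m_j\|\le Cr.$$
By the Stone–Weierstrass theorem there are real trigonometric polynomials $v_l$ with $v_l\ge1$ on $A_l$ and $|v_l|\le1/(2L)$ on the other supports.

Fix $j\ne k$, take $u$ from Lemma 4 with $(A,A')=(A_j,A_k)$, and put $I_i=\int u\,dH_i$. Let $l\ne j$ maximise $|Q_{jl}|I_l$. Expanding $\int v_lu\,dm_j$ and using (4),
$$|Q_{jl}|I_l\le Cr\|v_lu\|_*+\int u\,dH_j'+CI_j+\tfrac12|Q_{jl}|I_l.$$
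By Lemma 4, the first three terms sum to at most $C\epsilon_n^{1-\theta}I_k$. Since $|Q_{jk}|I_k\le|Q_{jl}|I_l$, we obtain $|Q_{jk}|\le C\epsilon_n^{1-\theta}$. The column sums then control the diagonal of $Q$. Thus $\Pi-\Pi'=\Pi'(Q-I)=O(\epsilon_n^{1-\theta})$.

**Lower bound.** Take equal priors, the measures $\rho_k$ from the proof of Theorem 1, and a matrix $\Pi$ with positive entries and diagonal $3/4$. In the singular case, let $(A_j,A_k)$ attain the minimal exponent. Apply the construction of Section A.2 with $j$ and $k$ in the roles of $0$ and $1$. With $s'=p_js$, this gives $H_j'=H_j+s'\sigma$ and $H_k'=H_k-s'\epsilon\rho_k$. Change only the $k$th column of $\Pi$, to
$$\Pi'_{ik}=\frac{p_k\Pi_{ik}-s'\epsilon\,\Pi_{ij}}{p_k-s'\epsilon}.$$
Both distributions belong to the class for large $K$ and $n$, and the two matrices differ by at least $c\epsilon$. The density of $\nu_i'-\nu_i$ is $s'\Pi_{ij}h$, so the $\chi^2$ divergence is $o(1/n)$ by Lemma 9. Le Cam's argument gives the bound. In the non-singular case, perturb two entries in one column of $\Pi$ by $\pm c/\sqrt n$. ∎
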